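# Optimal nonlocal time-delayed feedback with unbounded gain and kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlocal Pyragas controllers for the Schlögl model are optimized with respect to the gain $\kappa$ and a nonnegative normalized kernel $g$, with no upper bound on either and without regularization. The only further restriction concerns negative gains: $\kappa\int\min(\tau,\varepsilon)g(\tau)\,d\tau\ge-\gamma$, with fixed $\varepsilon>0$ and $0\le\gamma<1$. We prove that the states form a relatively compact set in $L^2$, describe its closure, and show that compactness can fail for $\gamma=1$. The limits include derivative feedback, fractional derivatives, and infinite gain. In this class an optimal controller exists, attains the infimum of the original problem, and satisfies first-order conditions. For uniformly bounded kernels and an observation weight bounded away from zero, existence holds for $\kappa\in\mathbb R\cup\{\infty\}$ without the restriction. If the initial function is regular and some optimal controller has finite mass, then imposing $g\le\beta$ costs $O(1/\beta)$, and this order is sharp.

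## 1 Introduction

This paper is concerned with the optimal design of feedback laws

$$f(x,t)=\kappa\Big(\int_0^T g(\tau)u(x,t-\tau)\,d\tau-u(x,t)\Big) \tag{1.1}$$

for the Schlögl model. They are distributed versions of the controller of Pyragas [11]. The number $\kappa$ is the gain, and the kernel $g$ is a probability density of delays.

Nestler, Schöll, and Tröltzsch [8] posed the problem of choosing $g$ so that $u$ is close to a prescribed pattern. They proved existence of an optimal kernel and necessary optimality conditions for a fixed gain and under a bound $g\le\beta$. Casas, Mateos, and Tröltzsch [1] admitted signed measures as kernels. Their existence theorem relies on a total variation penalty, which bounds the gain. For finitely many delays, they require bounded or penalized weights [2, Thm. 2.4]. A second-order analysis for one delay in an ordinary differential equation is given in [7]. Shikhman [13] recently proved quantitative stability with respect to measure kernels, again on sets of bounded total variation.

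Our aim is to remove the bounds on the kernel and the gain simultaneously, without a penalty. The question already arises in [8], where the computations use no regularization and, in part, optimize the gain. Measure kernels are not sufficient for this purpose. As the gain grows and the delays shrink, the feedback changes the principal part of the equation.

The limiting operators are known in other contexts. Differences with a small delay are a familiar substitute for derivative feedback [6]. For positive gain, the symbols that occur are Bernstein functions, and the closedness of this class under limits [12] motivates our construction. Linear equations with such operators are studied in [5] and, together with their local limit, in [4]. We use Laplace transform methods for Volterra equations as in [10], and a normalization of unbounded controls similar to that of impulsive control [15].

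What is new here is a description of all limits of the nonlinear feedback equation under the one-sided condition (2.2) below (Theorem 1). It requires no more of the data than [8]. From it we obtain our main results: existence of an optimal generalized controller without a relaxation gap (Theorem 2), and optimality conditions that also hold at infinite gain (Theorem 3). Section 5 returns to the bounded kernels of [8]. The examples in Section 6 show that generalized controllers are needed and that the threshold in (2.2) is sharp for compactness. As in [8], our kernels are nonnegative; the sign-changing kernels of [1] are not covered.

## 2 Classical and generalized feedback models

**Assumptions.** Let $\Omega\subset\mathbb R^N$, $N\le3$, be a bounded Lipschitz domain, $0<T<\infty$, and $Q=\Omega\times(0,T)$. Let

$$R(u)=\rho(u-u_1)(u-u_2)(u-u_3),\qquad \rho>0,\quad u_1\le u_2\le u_3 .$$

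We assume $u_0\in C(\bar\Omega\times[-T,0])$, $u_d\in L^2(Q)$, and $0\le c_Q\in L^\infty(Q)$. We fix $\gamma\in[0,1)$ and $\varepsilon\in(0,T]$.

We write $H=L^2(\Omega)$ and $V=H^1(\Omega)$, and denote by $A$ the operator $-\Delta$ in $H$ with Neumann conditions. The inner product of $L^2(Q)$ is $(\cdot,\cdot)_Q$, and $\|\sigma\|$ is the total variation of a measure $\sigma$ on $[0,T]$.

### 2.1 Classical controllers

A *kernel* is a function $0\le g\in L^1(0,T)$ with integral one. A *classical controller* is a pair $(\kappa,g)$ of a real number and a kernel. By [1, Thm. 2.2], the problem

$$\partial_tu+Au+R(u)=\kappa\Big(\int_0^Tg(\tau)u(t-\tau)\,d\tau-u(t)\Big),\qquad u=u_0\ \text{ on }[-T,0], \tag{2.1}$$

has a unique weak solution in $L^2(0,T;V)\cap C(\bar Q)$. The admissible set $\mathcal U_{ad}$ consists of the classical controllers with

$$\kappa\int_0^T\min(\tau,\varepsilon)\,g(\tau)\,d\tau\ge-\gamma . \tag{2.2}$$

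Every pair with $\kappa\ge-\gamma/\varepsilon$ is admissible. For $\gamma>0$, any given range $\kappa\ge-\kappa_0$ is therefore included if $\varepsilon$ is small. Condition (2.2) then also permits $\kappa\to-\infty$, provided the delays shrink.

### 2.2 Generalized controllers

Set $d_\tau u(t)=(u(t)-u(t-\tau))/\tau$ for $\tau>0$, and $d_0=\partial_t$. We consider

$$\theta\big(\partial_tu+Au+R(u)\big)+\int_{[0,T]}d_\tau u\;\sigma(d\tau)=0,\qquad u=u_0\ \text{ for }t<0. \tag{2.3}$$

Equation (2.1) is the case $\theta=1$, $\sigma=\kappa\tau g(\tau)\,d\tau$. Put $\chi(\tau)=\min(1,\varepsilon/\tau)$ and $\chi(0)=1$. The set of *generalized controllers* is

$$\mathcal K=\Big\{p=(\theta,\sigma):\ \theta\ge0,\ \ \sigma\ge0\text{ or }\sigma\le0,\ \ \theta+\|\sigma\|=1,\ \ \int\chi\,d\sigma\ge-\gamma\theta\Big\}.$$

We use the weak-star topology for $\sigma$. Since $\|\sigma\|=|\sigma([0,T])|$ on $\mathcal K$, this set is compact and metrizable. From $\chi\ge\varepsilon/T$ we get

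$$\theta\ge\theta_0:=\varepsilon/(\varepsilon+T)\qquad\text{if }(\theta,\sigma)\in\mathcal K,\ \sigma\le0. \tag{2.4}$$

Equation (2.3) is homogeneous in $p$, so we identify $p$ with its positive multiples. In this way $\mathcal U_{ad}$ is mapped into $\mathcal K$. A controller with $\theta>0$ is said to have *finite mass*. It can be written as $(1,\sigma)$, with $\sigma$ in

$$\mathcal M_{ad}=\Big\{\sigma:\ \|\sigma\|<\infty,\ \ \sigma\ge0\text{ or }\sigma\le0,\ \ \int\chi\,d\sigma\ge-\gamma\Big\}.$$

For instance, $\sigma=b\delta_0$ is the derivative feedback $f=-b\,\partial_tu$. The measure $\tau^{-\alpha}d\tau$, $0<\alpha<1$, gives a truncated Marchaud derivative of order $\alpha$. The case $\theta=0$ is called *infinite gain*.

### 2.3 Weak formulation

Let $X=H^1(0,T;H)\cap L^2(0,T;D(A))$. This space is embedded continuously in $C([0,T];V)\subset L^6(Q)$ and compactly in $C([0,T];H)$. Let $X_0$ and $X^T$ be the subspaces of functions vanishing at $t=0$ and at $t=T$, respectively. Their elements are extended by zero beyond that endpoint, whereas states are extended by $u_0$.

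For $\psi\in X^T$ and $\tau\in[0,T]$ define

$$d_\tau^*\psi=-\int_0^1\partial_t\psi(\cdot+s\tau)\,ds,\qquad \ell_\tau(\psi)=\int_0^1\big(u_0(s\tau-\tau),\psi(s\tau)\big)_H\,ds,$$

$$b_\tau(u,\psi)=(u,d_\tau^*\psi)_Q-\ell_\tau(\psi).$$

A substitution shows that $b_\tau(u,\psi)=(d_\tau u,\psi)_Q$ for $\tau>0$. For $\tau=0$ this is integration by parts, provided $u$ has a time derivative and $u(0)=u_0(0)$. Both $d_\tau^*\psi\in L^2(Q)$ and $\ell_\tau(\psi)$ are continuous in $\tau\in[0,T]$ and bounded by $C\|\psi\|_X$. With $p=(\theta,\sigma)$ we associate

$$B=\theta(\partial_t+A)+\int d_\tau\,d\sigma,\qquad B^*=\theta(-\partial_t+A)+\int d_\tau^*\,d\sigma,\qquad \Lambda=\theta\ell_0+\int\ell_\tau\,d\sigma .$$

Here $B$ acts on $X_0$, while $B^*$ and $\Lambda$ act on $X^T$.

**Definition.** A function $u\in L^6(Q)$ is a *state* of $p$ if

$$(u,B^*\psi)_Q+\theta\,(R(u),\psi)_Q=\Lambda(\psi)\qquad\forall\psi\in X^T. \tag{2.5}$$

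The solution of (2.1) is a state in this sense.

If $\sigma_n\overset{*}{\rightharpoonup}\sigma$, then $\int f\,d\sigma_n\to\int f\,d\sigma$ in norm for every continuous $f$ with values in a Banach space. This follows by piecewise linear approximation of $f$. Hence, if also $\theta_n\to\theta$,

$$B_n^*\psi\to B^*\psi\ \text{ in }L^2(Q),\qquad\Lambda_n(\psi)\to\Lambda(\psi)\qquad\forall\psi\in X^T. \tag{2.6}$$

## 3 Well-posedness of the generalized feedback equation

### 3.1 The linear equation

Fix $\lambda\ge2/\varepsilon$. It will be enlarged once, in the proof of Lemma 3. For $\operatorname{Re}z\ge\lambda$ and $\xi\ge0$, the symbol of $B$ is

$$P(z,\xi)=\theta(z+\xi)+q(z),\qquad q(z)=\int\frac{1-e^{-z\tau}}{\tau}\,\sigma(d\tau),$$

where the integrand equals $z$ at $\tau=0$.

**Lemma 1.** *(i) There is $c>0$ such that $|P|\ge c$ for all $p\in\mathcal K$.*

*(ii) For each $M$ there is $c_M>0$ such that $|P(z,\xi)|\ge c_M(|z|+\xi)$ whenever $p=(1,\sigma)$, $\sigma\in\mathcal M_{ad}$, and $\|\sigma\|\le M$.*

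*Proof.* We begin with (ii). Since $|z|\ge2/\varepsilon$, we have $|1-e^{-z\tau}|/\tau\le\min(|z|,2/\tau)\le|z|\chi(\tau)$. For $\sigma\le0$ this gives

$$|q(z)|\le\gamma|z|, \tag{3.1}$$

and thus $|P|\ge(1-\gamma)|z+\xi|\ge(1-\gamma)(|z|+\xi)/\sqrt2$.

Let $\sigma\ge0$. By symmetry we may assume $\omega=\operatorname{Im}z\ge0$. The numbers $\operatorname{Re}z$, $\xi$, and $\operatorname{Re}q$ are nonnegative, so each is at most $|P|$. Only delays with $\omega\tau>\pi$ contribute negatively to $\operatorname{Im}q$. From $|1-e^{-z\tau}|^2\le2\operatorname{Re}(1-e^{-z\tau})$ and the Cauchy–Schwarz inequality we obtain

$$\operatorname{Im}P\ge\omega-\Big(\frac{M\omega}{\pi}\Big)^{1/2}(2\operatorname{Re}q)^{1/2}\ge\frac\omega2-\frac M\pi\operatorname{Re}q .$$

Hence $\omega\le2(1+M)|P|$, which proves (ii).

For $\sigma\le0$, assertion (i) follows from (2.4) and (3.1) by scaling. For $\sigma\ge0$ we have $\operatorname{Re}P\ge\theta\lambda+(1-\theta)(1-e^{-\lambda T})/T$. $\square$

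**Lemma 2.** *(i) There are uniformly bounded operators $S=S_p$ in $L^2(Q)$, strongly continuous in $p\in\mathcal K$, such that $SX_0\subset X_0$ and $BSf=SBf=f$ for $f\in X_0$. For $w,f\in L^2(Q)$,*

$$(w,B^*\psi)_Q=(f,\psi)_Q\quad\forall\psi\in X^T\qquad\Longrightarrow\qquad w=Sf. \tag{3.2}$$

*(ii) Let $p=(1,\sigma)$ with $\sigma\in\mathcal M_{ad}$, and let $\|\sigma\|+\|a\|_{L^3(Q)}\le M$. Then $B+a:X_0\to L^2(Q)$ and $B^*+a:X^T\to L^2(Q)$ are isomorphisms. The norms of their inverses are bounded in terms of $M$.*

*Proof.* Define $S$ through the Laplace transform in time by $\widehat{Sf}(z)=P(z,A)^{-1}\hat f(z)$. By Lemma 1(i), the multiplier is bounded and holomorphic for $\operatorname{Re}z>\lambda$. The Paley–Wiener theorem shows that $S$ is bounded in $L^2((0,\infty),e^{-2\lambda t}dt;H)$ and causal. It therefore induces an operator in $L^2(Q)$. The symbol depends continuously on $p$ for fixed $(z,\xi)$, so dominated convergence gives strong continuity.

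The multiplier commutes with $z$ and $A$. This yields $SX_0\subset X_0$ and $BSf=SBf=f$. The reflection $t\mapsto T-t$ transforms $S$ into its adjoint $S^*$ and $B$ into $B^*$. Thus we may insert $\psi=S^*h$, $h\in X^T$, in (3.2). We get $(w,h)_Q=(Sf,h)_Q$ for a dense set of $h$.

In the situation of (ii), the functions $z/P$ and $\xi/P$ are bounded as well. Hence $S$ maps $L^2(Q)$ into $X_0$ and inverts $B$. Let $w\in X_0$ and $f=Bw+aw$, and denote by $X(0,t)$ the space $X$ on $(0,t)$. Causality and $V\subset L^6(\Omega)$ give

$$\|w(t)\|_V^2\le C\|w\|_{X(0,t)}^2\le C_M\int_0^t\Big(\|f(s)\|_H^2+\|a(s)\|_{L^3(\Omega)}^2\|w(s)\|_V^2\Big)ds .$$

By Gronwall's lemma, $\|w\|_X\le C_M\|f\|_{L^2(Q)}$. The method of continuity, applied to $B+sa$ for $0\le s\le1$, gives surjectivity. The claim on $B^*+a$ follows by reflection. $\square$

### 3.2 Estimates independent of the gain

For negative gain there is no maximum principle, and we use the following known fact. The Neumann heat kernel of $\Omega$ has a Gaussian upper bound for $0<t\le1$ [3, Thm. 3.2.9]. By [9], the heat semigroup is therefore holomorphic of angle $\pi/2$ in $L^{6/5}(\Omega)$. Consequently, for each $\alpha<\pi$ there are $C$ and $r_0$ with

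$$\|(\zeta+A)^{-1}f\|_{L^{6/5}(\Omega)}\le\frac C{|\zeta|}\|f\|_{L^{6/5}(\Omega)}\qquad\text{if }|\arg\zeta|\le\alpha,\ |\zeta|\ge r_0. \tag{3.3}$$

**Lemma 3.** *(i) Let $\kappa\ge0$, and let $u,\tilde u$ solve (2.1) with continuous initial functions $u_0,\tilde u_0$. Then*

$$\|u-\tilde u\|_\infty\le e^{c_RT}\|u_0-\tilde u_0\|_\infty,\qquad c_R=\max(0,-\inf R').$$

*(ii) The solutions of (2.1) for $(\kappa,g)\in\mathcal U_{ad}$ form a bounded subset of $L^6(Q)$.*

*Proof.* (i) Put $\eta=\|u_0-\tilde u_0\|_\infty$, $v=e^{-c_R\max(t,0)}(u-\tilde u)$, and $y=(v-\eta)^+$. Then $y=0$ for $t\le0$. With a bounded function $a\ge0$,

$$\partial_tv+Av+av+\kappa v=\kappa\int_0^Tg(\tau)e^{-c_R\min(\tau,t)}v(t-\tau)\,d\tau\le\kappa\eta+\kappa\int_0^Tg(\tau)y(t-\tau)\,d\tau .$$

Testing with $y$ and applying Young's convolution inequality, we find

$$\tfrac12\|y(t)\|_H^2+\kappa\|y\|_{L^2(0,t;H)}^2\le\kappa\|y\|_{L^2(0,t;H)}^2 .$$

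Hence $y=0$. Exchanging $u$ and $\tilde u$ proves (i).

(ii) For $\kappa\ge0$, apply (i) with the constant solution $\tilde u=u_1$. Now let $\kappa<0$ and $p=(1,\sigma)$, $\sigma=\kappa\tau g\,d\tau$. Notice that $\|\sigma\|\le T/\varepsilon$. All constants below are independent of $(\kappa,g)$.

We first split off the contribution of $u_0$. By (3.1), the number $\zeta=z+q(z)$ satisfies $|\arg\zeta|\le\pi/2+\arcsin\gamma<\pi$ and $|\zeta|\ge(1-\gamma)|z|$. Choose $\lambda$ so large that (3.3) applies. For $f\in L^2(Q)$, extended by zero, Laplace inversion on the line $z=\lambda+i\omega$ gives

$$\|(Sf)(t)\|_{L^{6/5}(\Omega)}\le C\int_{\mathbb R}\frac{\|\hat f(z)\|_{L^{6/5}(\Omega)}}{|z|}\,d\omega\le C\Big(\int_{\mathbb R}\|\hat f(z)\|_{L^{6/5}(\Omega)}^6d\omega\Big)^{1/6}\le C\|f\|_{L^{6/5}(Q)} .$$

The second step is Hölder's inequality. The third is Minkowski's integral inequality followed by the Hausdorff–Young inequality for fixed $x$. By reflection the same bound holds for $S^*$. Since $u_0$ is bounded, it follows that $|\Lambda(S^*f)|\le C\|f\|_{L^{6/5}(Q)}$.

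By duality there is $v$ with $\|v\|_{L^6(Q)}\le C$ and $(v,f)_Q=\Lambda(S^*f)$. This means $(v,B^*\psi)_Q=\Lambda(\psi)$ for $\psi\in X^T$. In view of (2.5) and Lemma 2, $w:=u-v=-SR(u)$ belongs to $X_0$ and solves

$$\partial_tw+Z=F-\int d_\tau w\,d\sigma,\qquad Z:=Aw+\rho w^3,\quad F:=\rho w^3-R(v+w).$$

Write $\|f\|_\lambda=\|e^{-\lambda t}f\|_{L^2(Q)}$. Young's convolution inequality gives

$$\|d_\tau w\|_\lambda\le\frac{1-e^{-\lambda\tau}}{\lambda\tau}\|\partial_tw\|_\lambda\le\chi(\tau)\|\partial_tw\|_\lambda .$$

The function $(Z,\partial_tw)_H$ is the derivative of $\frac12\|\nabla w\|_H^2+\frac\rho4\|w\|_{L^4(\Omega)}^4$, which is nonnegative and vanishes at $t=0$. Its integral against $e^{-2\lambda t}$ is therefore nonnegative, and

$$\big(\|\partial_tw\|_\lambda^2+\|Z\|_\lambda^2\big)^{1/2}\le\|\partial_tw+Z\|_\lambda\le\|F\|_\lambda+\gamma\|\partial_tw\|_\lambda .$$

Moreover, $(Aw,w^3)_H\ge0$, as one sees by truncating $w^3$. We conclude that

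$$\rho\|w^3\|_\lambda\le\|Z\|_\lambda\le\|F\|_\lambda/(1-\gamma).$$

The cubic polynomial $F$ in $(v,w)$ contains no term $w^3$. Hence $|F|\le\frac12\rho(1-\gamma)|w|^3+C(1+|v|^3)$. Absorbing the first term bounds $w$, and thus $u$, in $L^6(Q)$. $\square$

### 3.3 The control-to-state mapping

Step kernels suffice to approximate every controller of finite mass.

**Lemma 4.** *Let $\sigma\in\mathcal M_{ad}$, $n\in\mathbb N$, and $h=T/n$. There is $(\kappa_n,g_n)\in\mathcal U_{ad}$, with a step function $g_n\le1/h$ and $|\kappa_n|\le C/h$, such that $\sigma_n=\kappa_n\tau g_n\,d\tau$ satisfies*

$$\|\sigma_n\|\le C,\qquad\Big|\int f\,d(\sigma_n-\sigma)\Big|\le Ch\,(\|f\|_\infty+\operatorname{Lip}f)$$

*for all Lipschitz functions $f$. The constant $C$ does not depend on $n$.*

*Proof.* For $\sigma=0$ take $\kappa_n=0$ and $g_n=1/T$. Otherwise, partition $[0,T]$ into intervals $I_j$ of length $h$. Let $\sigma'$ have the density $c_j\tau$ on $I_j$, with $c_j$ determined by $\sigma'(I_j)=\sigma(I_j)$. Then $|c_j|\le2|\sigma(I_j)|/h^2$ and $|\int f\,d(\sigma'-\sigma)|\le h\|\sigma\|\operatorname{Lip}f$.

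Since $\chi$ is positive and Lipschitz, the positive number $\alpha=\int\chi\,d\sigma/\int\chi\,d\sigma'$ satisfies $|\alpha-1|\le Ch$. Take $\sigma_n=\alpha\sigma'$, that is, $\kappa_n=\alpha h\sum_ic_i$ and $g_n=c_j/(h\sum_ic_i)$ on $I_j$. $\square$

**Theorem 1.** *Every $p\in\mathcal K$ has exactly one state $u_p$, and $p\mapsto u_p$ is continuous from $\mathcal K$ to $L^2(Q)$. The compact set $\{u_p:p\in\mathcal K\}$ is the closure in $L^2(Q)$ of the set of solutions of (2.1) with $(\kappa,g)\in\mathcal U_{ad}$.*

*Proof. Uniqueness.* Two states $u,\tilde u$ of $p$ satisfy $(\tilde u-u,(B^*+\theta a)\psi)_Q=0$ for all $\psi\in X^T$, where

$$a=\int_0^1R'\big(u+s(\tilde u-u)\big)\,ds\in L^3(Q). \tag{3.4}$$

Thus $u=\tilde u$, by Lemma 2(ii) if $\theta>0$ and by (3.2) if $\theta=0$.

*Reduction.* A controller $(0,\sigma)$ is the limit of $(1/n,(1-1/n)\sigma)$. Together with Lemma 4, this shows that $\mathcal U_{ad}$ is dense in $\mathcal K$. We shall prove:

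(C) If classical admissible controllers $p_n$ converge to $p\in\mathcal K$, their states $u_n$ converge in $L^2(Q)$ to a state of $p$.

This gives existence and the description of the closure. It also gives continuity: in an arbitrary sequence $p_n\to p$, replace $p_n$ by a classical controller within distance $1/n$ whose state is within distance $1/n$ of $u_{p_n}$.

*Proof of (C) for $\theta>0$.* Rescale to $p_n=(1,\sigma_n)$ and $p=(1,\sigma)$. The norms $\|\sigma_n\|$ are bounded. By Lemma 3, a subsequence of $(u_n)$ converges weakly in $L^6(Q)$ to some $u$.

The functions $\psi_n=S_n^*(u_n-u)$ are bounded in $X^T$ by Lemma 2(ii). They tend weakly to zero, because $(\psi_n,f)_Q=(u_n-u,S_nf)_Q$ and $S_nf\to Sf$. By the compact embedding, $\psi_n\to0$ in $C([0,T];H)$. Now (2.5) yields

$$(u_n,u_n-u)_Q=\Lambda_n(\psi_n)-(R(u_n),\psi_n)_Q\to0 .$$

Hence $u_n\to u$ in $L^2(Q)$. The bounded sequence $R(u_n)$ then converges weakly in $L^2(Q)$ to $R(u)$. By (2.6), $u$ is a state of $p$. By uniqueness, the whole sequence converges.

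*Proof of (C) for $\theta=0$.* We use the normalization of $\mathcal K$. By (2.4), the gains are nonnegative for large $n$. Lemma 3 gives $\theta_nR(u_n)\to0$ in $L^2(Q)$. By (2.6) and the $L^6$ bound, any limit of $(u_n)$ is a state of $p$. It remains to show that $(u_n)$ is a Cauchy sequence.

Suppose first that $u_0$ is a polynomial. Let $y_n(t)=e^{-\theta_ntA}u_0(0)$ for $t\ge0$, and $y_n=u_0$ for $t<0$. Since $u_0(0)\in V$, we have $y_n\in X$ and

$$\|\partial_ty_n\|_{L^2(Q)}^2=\|\theta_nAy_n\|_{L^2(Q)}^2\le\tfrac12\theta_n\|\nabla u_0(0)\|_H^2\to0 .$$

Thus $y_n\to y$ in $H^1(-T,T;H)$, where $y(t)=u_0(\min(t,0))$. From (2.5), (3.2), and $b_\tau(y_n,\psi)=(d_\tau y_n,\psi)_Q$ we get $u_n=y_n+S_nf_n$, with

$$f_n=-\theta_n\big(\partial_ty_n+Ay_n+R(u_n)\big)-\int d_\tau y_n\,d\sigma_n .$$

The function $\tau\mapsto d_\tau y=\int_0^1\partial_ty(\cdot-s\tau)\,ds$ is continuous from $[0,T]$ to $L^2(Q)$, and $d_\tau y_n\to d_\tau y$ uniformly in $\tau$. Hence $(f_n)$ converges in $L^2(Q)$. By Lemma 2(i), so does $(u_n)$.

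A general $u_0$ is a uniform limit of polynomials. By Lemma 3(i), $(u_n)$ is then uniformly in $n$ as close as we wish to a convergent sequence. It is therefore a Cauchy sequence. $\square$

## 4 Analysis of the optimization problem with free gain

### 4.1 Existence of an optimal controller

Let

$$J(p)=\frac12\iint_Qc_Q(u_p-u_d)^2\,dx\,dt .$$

For a classical controller we write $J(\kappa,g)$. We consider the original problem and its relaxation,

$$\text{(P)}\quad J^*=\inf_{(\kappa,g)\in\mathcal U_{ad}}J(\kappa,g),\qquad\qquad\text{(PR)}\quad\min_{p\in\mathcal K}J(p).$$

**Theorem 2 (Existence).** *Problem (PR) has a solution, and its optimal value is $J^*$. The solutions of (PR) are exactly the accumulation points in $\mathcal K$ of minimizing sequences of (P). Every minimizing sequence has a subsequence whose states converge in $L^2(Q)$ to an optimal state.*

*Proof.* By Theorem 1, $J$ is continuous on the compact metrizable set $\mathcal K$, and $\mathcal U_{ad}$ is dense in $\mathcal K$. This proves the first two assertions. The last follows from compactness and the continuity of $p\mapsto u_p$. $\square$

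The same argument applies to any nonempty subset of $\mathcal U_{ad}$ and its closure in $\mathcal K$. A fixed gain with $g\le\beta$, as in [8], is one such case for suitable $\gamma$ and $\varepsilon$.

### 4.2 Adjoint equation

Fix $\bar p=(\bar\theta,\bar\sigma)\in\mathcal K$ with state $\bar u$. The adjoint equation is

$$\bar\theta\big(-\partial_t\varphi+A\varphi+R'(\bar u)\varphi\big)+\int\frac{\varphi(t)-\varphi(t+\tau)}{\tau}\,\bar\sigma(d\tau)=c_Q(\bar u-u_d), \tag{4.1}$$

with $\varphi=0$ for $t>T$. The integrand means $-\partial_t\varphi$ at $\tau=0$.

If $\bar\theta>0$, Lemma 2(ii) provides a unique solution $\varphi\in X^T$, and we put $I=[0,T]$. If $\bar\theta=0$, the solution is understood as $\varphi=S^*(c_Q(\bar u-u_d))\in L^2(Q)$, and we put $I=(0,T]$. In both cases

$$\Phi(\tau)=\frac1\tau\iint_Q\varphi(x,t)\big(\bar u(x,t-\tau)-\bar u(x,t)\big)\,dx\,dt \tag{4.2}$$

defines a continuous function on $I$. Indeed, for $\bar\theta>0$ we have $\Phi(\tau)=-b_\tau(\bar u,\varphi)$, so that $\Phi(0)=(\bar u,\partial_t\varphi)_Q+(u_0(0),\varphi(0))_H$.

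**Lemma 5.** *Let $h$ be a measure with compact support in $I$. Assume that $p_s=(\bar\theta,\bar\sigma+sh)$ represents an element of $\mathcal K$ for small $s>0$. Then*

$$\lim_{s\downarrow0}\frac{J(p_s)-J(\bar p)}{s}=\int\Phi\,dh .$$

*Proof.* Consider $p=(\theta,\sigma)$ and $\tilde p=(\theta,\tilde\sigma)$ with states $u$ and $\tilde u$. Let $B^*$ belong to $p$, and let $a$ be given by (3.4). Subtracting the weak formulations, we obtain

$$(\tilde u-u,(B^*+\theta a)\psi)_Q=-\int b_\tau(\tilde u,\psi)\,d(\tilde\sigma-\sigma)\qquad\forall\psi\in X^T. \tag{4.3}$$

For $\theta>0$ this gives the exact formula

$$J(\tilde p)-J(p)=-\int b_\tau(\tilde u,\psi)\,d(\tilde\sigma-\sigma),\qquad(B^*+\theta a)\psi=c_Q\Big(\frac{u+\tilde u}2-u_d\Big). \tag{4.4}$$

Take $p=\bar p$ and $\tilde p=p_s$, and write $u_s,a_s,\psi_s$ for $\tilde u,a,\psi$. By Theorem 1 and Lemma 3, $u_s\to\bar u$ in $L^2(Q)$ and $(u_s)$ is bounded in $L^6(Q)$.

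Let $\bar\theta>0$. The functions $(a_s-R'(\bar u))^2$ are bounded in $L^{3/2}(Q)$ and tend to zero in measure, hence weakly. Since $\varphi^2\in L^3(Q)$, the right-hand side of

$$(B^*+\bar\theta a_s)(\psi_s-\varphi)=\tfrac12c_Q(u_s-\bar u)-\bar\theta\,(a_s-R'(\bar u))\varphi$$

tends to zero in $L^2(Q)$. By Lemma 2(ii), $\psi_s\to\varphi$ in $X$. Thus $b_\tau(u_s,\psi_s)\to-\Phi(\tau)$ uniformly, and (4.4) proves the claim.

Let $\bar\theta=0$. The support of $h$ stays away from zero, so $f_s=\int d_\tau u_s\,dh$ converges in $L^2(Q)$ to $f=\int d_\tau\bar u\,dh$. By (4.3) and (3.2), $u_s-\bar u=-sSf_s$. The difference quotient therefore tends to $-(\varphi,f)_Q=\int\Phi\,dh$. $\square$

### 4.3 Necessary optimality conditions

**Theorem 3.** *Let $\bar p=(\bar\theta,\bar\sigma)$ be a local solution of (PR), and let $\Phi$ be defined by (4.1) and (4.2).*

*(i) If $\bar\sigma\ge0$, then $\Phi\ge0$ on $I$, and $\Phi=0$ on $I\cap\operatorname{supp}\bar\sigma$.*

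*(ii) If $\bar\sigma\le0$, then $\bar\theta>0$, and there is a multiplier $\bar\mu\ge0$ with*

$$\Phi\le\bar\mu\chi\ \text{ on }[0,T],\qquad\Phi=\bar\mu\chi\ \text{ on }\operatorname{supp}\bar\sigma,\qquad\bar\mu\Big(\int\chi\,d\bar\sigma+\gamma\bar\theta\Big)=0 .$$

*Proof.* (i) Lemma 5 with $h=\delta_\tau$, $\tau\in I$, gives $\Phi(\tau)\ge0$. Taking $h=-\bar\sigma|_E$ for a compact interval $E\subset I$ gives $\int_E\Phi\,d\bar\sigma\le0$. The support condition follows by continuity.

(ii) By (2.4), $\bar\theta>0$. Lemma 5 yields $\int\Phi\,d\sigma\ge\int\Phi\,d\bar\sigma$ for all $\sigma\le0$ with $\int\chi\,d\sigma\ge-\gamma\bar\theta$. Put $\bar\mu=\max(0,\max\Phi/\chi)$. If $\bar\mu=0$, choose $\sigma=0$. Otherwise choose $\sigma=-\gamma\bar\theta\,\delta_\tau/\chi(\tau)$, where $\tau$ maximizes $\Phi/\chi$. Then

$$-\gamma\bar\theta\bar\mu\ge\int\Phi\,d\bar\sigma\ge\bar\mu\int\chi\,d\bar\sigma\ge-\gamma\bar\theta\bar\mu .$$

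All three inequalities are equalities, which gives the assertion. $\square$

**Remark.** The value $\Phi(0)$ provides a test for finite gain. If $\bar\theta>0$, $\bar\sigma\ge0$, and $\Phi(0)>0$, then $\bar\sigma$ vanishes near zero. The optimal feedback is then of the form (1.1), with a measure as kernel and the gain $\bar\theta^{-1}\int\tau^{-1}d\bar\sigma<\infty$.

## 5 Discussion of bounded kernels

### 5.1 Arbitrary real gains

If the kernels cannot concentrate, condition (2.2) can be dropped. We denote by $(\infty,g)$ the controller $(0,\tau g\,d\tau)$. Its state solves the renewal equation $u(t)=\int_0^Tg(\tau)u(t-\tau)\,d\tau$. The next result shows that no separate controller is needed for $\kappa\to-\infty$.

**Theorem 4.** *Assume $\operatorname{ess\,inf}c_Q>0$ and $\nu\ge0$. Let $\mathcal G$ be a nonempty weakly closed set of kernels in $L^2(0,T)$, and suppose that $\mathcal G$ is bounded or $\nu>0$. Then*

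$$J(\kappa,g)+\frac\nu2\|g\|_{L^2(0,T)}^2$$

*attains its minimum on $(\mathbb R\cup\{\infty\})\times\mathcal G$. This minimum equals the infimum on $\mathbb R\times\mathcal G$.*

*Proof.* By Theorem 1, $J(\kappa,g)\to J(\infty,g)$ as $\kappa\to+\infty$. Hence the two infima agree. Let $(\kappa_n,g_n)$ be a minimizing sequence in $\mathbb R\times\mathcal G$, with states $u_n$. We may assume that $g_n\rightharpoonup g\in\mathcal G$ in $L^2(0,T)$ and $\kappa_n\to\kappa\in[-\infty,\infty]$.

If $\kappa>-\infty$, the sequence satisfies (2.2) with $\gamma=1/2$ and some small $\varepsilon$. It converges in $\mathcal K$ to $(\kappa,g)$. This pair is optimal by Theorem 1 and the weak lower semicontinuity of the norm.

Let $\kappa=-\infty$. By the assumption on $c_Q$, we may suppose that $u_n\rightharpoonup u$ in $L^2(Q)$. Testing (2.1) with $u_n$ gives

$$\frac\rho2\|u_n\|_{L^4(Q)}^4\le C+2|\kappa_n|\,\|u_n\|_{L^2(-T,T;H)}^2\le C(1+|\kappa_n|).$$

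Thus $R(u_n)/\kappa_n\to0$ in $L^{4/3}(Q)$. Divide (2.5) by $\kappa_n$ and pass to the limit using (2.6). We obtain $(u,B^*\psi)_Q=\Lambda(\psi)$ for the controller $(\infty,g)$. By (3.2), $u$ coincides with the state of this controller. Weak lower semicontinuity shows that $(\infty,g)$ is optimal. $\square$

The theorem covers both classes of kernels in [8]: those with $g\le\beta$, and the normalized indicator functions of intervals whose length has a fixed positive lower bound. For the second class, the parameter set is called compact in [8], although it contains all real gains. Example 1 shows that the value $\kappa=\infty$ is needed when there is no regularization.

### 5.2 The cost of bounding the kernel

For $\beta\ge1/T$, let $J_\beta^*$ be the infimum of (P) under the additional constraint $g\le\beta$.

**Theorem 5.** *Assume that $u_0:[-T,0]\to H$ is Lipschitz, that $u_0(0)\in V$, and that (PR) has a solution of finite mass. Then*

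$$0\le J_\beta^*-J^*\le C/\beta\qquad\text{for all }\beta\ge1/T .$$

*The upper bound is achieved by step kernels with gains $|\kappa|\le C\beta$.*

*Proof.* Let $(1,\bar\sigma)$ be optimal, with state $\bar u$. Put $y(t)=e^{-tA}u_0(0)$, extended by $u_0$. As in the proof of Theorem 1,

$$\bar u=y-S\Big(R(\bar u)+\int d_\tau y\,d\bar\sigma\Big).$$

Hence $\bar u\in H^1(-T,T;H)$ by Lemma 2(ii). For $\psi\in X^T$ we can therefore write $b_\tau(\bar u,\psi)=\int_0^1G(s\tau)\,ds$, where $G(r)=(\partial_t\bar u(\cdot-r),\psi)_Q$. For $0\le r<r'\le T$,

$$G(r')-G(r)=\int_{-r'}^{-r}\big(\partial_tu_0(t),\psi(t+r')\big)_Hdt+\int_{-r}^T\big(\partial_t\bar u(t),\psi(t+r')-\psi(t+r)\big)_Hdt .$$

Both terms are bounded by $C(r'-r)\|\psi\|_X$. Thus the maximum norm and the Lipschitz constant of $\tau\mapsto b_\tau(\bar u,\psi)$ are at most $C\|\psi\|_X$.

Apply Lemma 4 to $\bar\sigma$ with $n=\lfloor\beta T\rfloor$, so that $1/\beta\le h\le2/\beta$. Use (4.4) with $p=(1,\sigma_n)$ and $\tilde p=(1,\bar\sigma)$. By Lemmas 2 and 3, the corresponding functions $\psi$ are bounded in $X$. Lemma 4 now gives $J(\kappa_n,g_n)-J^*\le Ch$. $\square$

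## 6 Examples

In this section $c_Q=1$, and $*$ denotes convolution in time of functions that vanish for $t<0$.

**Example 1 (Every controller of finite mass is needed).** Let $u_0(x,t)=a(x)$, where $a\in C(\bar\Omega)$ is not a steady state of the uncontrolled equation. We show that every $\sigma\in\mathcal M_{ad}$ is the unique solution of (PR) for the target $u_d=u_{(1,\sigma)}$.

All controllers with infinite gain have the state $a$, since $b_\tau(a,\psi)=0$. In contrast, $w=u_{(1,\sigma)}-a$ does not vanish on any interval $(0,t_0)$. Otherwise (2.5), tested with functions supported there, would give $a\in D(A)$ and $Aa+R(a)=0$.

Suppose that $\tilde\sigma\in\mathcal M_{ad}$ has the same state as $\sigma$. Then $\int(w,d_\tau^*\psi)_Q\,d(\tilde\sigma-\sigma)=0$ for all $\psi\in X^T$. This means $m*w=0$ on $(0,T)$, where

$$m=(\tilde\sigma-\sigma)(\{0\})\,\delta_0+k(s)\,ds,\qquad k(s)=\int_{(s,T]}\tau^{-1}\,d(\tilde\sigma-\sigma).$$

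By Titchmarsh's theorem [14], the left endpoints of supports add under convolution. Applied to $m$ and the functions $(w,e)_H$, $e\in H$, it gives $m=0$ on $[0,T)$. Hence $\tilde\sigma=\sigma$.

If $\sigma(\{0\})\ne0$ or $\int_{(0,T]}\tau^{-1}d|\sigma|=\infty$, then every minimizing sequence of (P) has $|\kappa_n|\to\infty$. Indeed, $\sigma_n\overset{*}{\rightharpoonup}\sigma$ by Theorem 2, and $|\kappa_n|=\int\tau^{-1}d|\sigma_n|$ is lower semicontinuous along this sequence.

For the target $u_d=a$, which asks the feedback to freeze the initial pattern, the infimum over $\kappa$ is zero for every kernel. It is attained at infinite gain and at no real gain.

**Example 2 (Robust derivative feedback and sharpness of Theorem 5).** Let $u_1<u_2<u_3$, $\varepsilon=T$, and $0<\gamma<1$. The function $r=-R$ is positive and increasing on some interval $(u_2,a']$. Choose a constant $u_0=a>u_2$ so close to $u_2$ that the solution of

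$$(1-\gamma)\bar u'=r(\bar u),\qquad\bar u(0)=a,$$

satisfies $\bar u(T)<a'$. This is the state of $\bar p=(1,-\gamma\delta_0)$. We claim that, for every target $u_d\ge a'$, the controller $\bar p$ is the unique solution of (PR), and $J_\beta^*-J^*\ge c/\beta$ with $c>0$. In particular, (P) has no solution for an open set of targets in $L^\infty(Q)$.

Let $(\kappa,g)\in\mathcal U_{ad}$ and $\sigma=\kappa\tau g\,d\tau$. The state $u$ is independent of $x$. Put $w=u-a$ and $k(s)=|\kappa|\int_s^Tg\,d\tau$, so that $\int k\,ds=\|\sigma\|$ and $\int sk\,ds=\frac12\int\tau\,d|\sigma|$. Define

$$D=\gamma-\|\sigma\|+\frac1{2T}\int\tau\,d|\sigma|\quad\text{if }\kappa\le0,\qquad D=\gamma\quad\text{if }\kappa>0 .$$

Then $D\ge0$. We prove that

$$u(t)\le\bar u(t)-r(a)\,t\,D\qquad\text{on }[0,T]. \tag{6.1}$$

Let $\kappa\le0$. The equation reads $u'-k*u'=r(u)$. As long as $u$ stays in $(u_2,a')$, the Neumann series gives $u'\ge r(u)>0$, and hence $u'\ge r(a)$. It follows that $w(t)\ge r(a)t$ and $w(t-s)\le w(t)-r(a)st/T$ for $0\le s\le T$. Inserting this in $w-k*w=\int_0^tr(u)\,ds$, we obtain

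$$(1-\gamma)(u-\bar u)(t)+r(a)\,t\,D\le\int_0^t\big(r(u)-r(\bar u)\big)\,ds .$$

Gronwall's lemma for $(u-\bar u)^+$ gives $u\le\bar u$. Thus $u$ never leaves $(u_2,a')$, the right-hand side is nonpositive, and (6.1) follows.

Let $\kappa>0$. We have $u'(0)>0$, and at a first return of $u$ to $a$ the equation would give $u'\ge r(a)>0$. Hence $w\ge0$, and $w\le w+k*w=\int_0^tr(u)\,ds$. By the same comparison, $u$ lies below the state for $\kappa=0$. That state satisfies (6.1) with $D=\gamma$.

From (6.1) we conclude that

$$J(\kappa,g)-J(\bar p)\ge\iint_Q(\bar u-u)(u_d-\bar u)\,dx\,dt\ge cD .$$

By Theorem 2, $\bar p$ is optimal. Along a minimizing sequence we have $D\to0$, which forces $\sigma\overset{*}{\rightharpoonup}-\gamma\delta_0$. This proves uniqueness.

If $g\le\beta$, then $\int\tau g\,d\tau\ge1/(2\beta)$. Jensen's inequality gives $\int\tau\,d|\sigma|\ge\|\sigma\|/(2\beta)$. Hence $D\ge\gamma/(4\beta T)$, which proves the lower bound.

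**Example 3 (Loss of compactness for $\gamma=1$).** Let $W'=R$, and let $u_0=a$ be a constant with $W(a)\notin\{W(u_1),W(u_2),W(u_3)\}$. For $0<\eta\le\varepsilon$ take

$$g=\eta^{-1}\mathbf 1_{[0,\eta]},\qquad\kappa=-2/\eta .$$

Then (2.2) holds with $\gamma=1$. We show that the states $u^\eta$ do not converge in $L^2(Q)$ along any sequence $\eta\to0$.

The states are independent of $x$. Their derivatives $y=(u^\eta)'$ satisfy

$$y-k*y=-R(u^\eta),\qquad k(s)=\frac2\eta\Big(1-\frac s\eta\Big)^+,\qquad\int_0^\eta k\,ds=1. \tag{6.2}$$

Multiplication by $y$ and integration give

$$W(u^\eta(t))+E(t)+\frac12\int_0^t\!\!\int_0^\eta k(s)\big(y(t')-y(t'-s)\big)^2\,ds\,dt'=W(a), \tag{6.3}$$

where $E(t)=\frac12\int_0^\eta k(s)\int_{t-s}^ty^2\,dt'\,ds\ge0$. In particular, the $u^\eta$ are uniformly bounded.

Suppose that $u^\eta\to u$ in $L^2(0,T)$, whose norm we denote by $\|\cdot\|_2$. With $w=u^\eta-a$, integration of (6.2) gives $w-k*w=-\int_0^tR(u^\eta)\,ds$. The left-hand side tends to zero. Hence $R(u)=0$ a.e., and $\|R(u^\eta)\|_2\to0$.

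We have $\hat k(z)=K(\eta z)$ with $K(\zeta)=\int_0^12(1-s)e^{-\zeta s}ds$. In the half-plane $\operatorname{Re}\zeta\ge0$, this function satisfies $|K|<1$ for $\zeta\ne0$ and tends to zero at infinity. Also $K(0)=1$ and $K'(0)\ne0$. Therefore $|1-K(\zeta)|\ge c\min(1,|\zeta|)$ there.

Consequently, $(1-e^{-zs})/(1-\hat k(z))$ is uniformly bounded for $\operatorname{Re}z\ge1$ and $0\le s\le\eta$. Plancherel's theorem and causality yield

$$\|y-y(\cdot-s)\|_2\le C\|R(u^\eta)\|_2\to0,\qquad0\le s\le\eta. \tag{6.4}$$

Thus the double integral in (6.3) tends to zero.

Next, $v=k*w$ is uniformly bounded and satisfies

$$v'=y+R(u^\eta),\qquad v''=\frac2{\eta^2}\int_0^\eta\big(y-y(\cdot-s)\big)\,ds .$$

By (6.4), $\eta\|v''\|_2\to0$. The interpolation inequality $\|v'\|_2^2\le C(\|v\|_2\|v''\|_2+\|v\|_2^2)$ then gives $\eta\|y\|_2^2\to0$. Hence $\int_0^TE\,dt\le\frac\eta2\|y\|_2^2\to0$.

Passing to the limit in (6.3), we find $W(u)=W(a)$ a.e. This contradicts $R(u)=0$ and the choice of $a$. The compactness asserted in Theorem 1 therefore does not extend to $\gamma=1$.
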